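# How Many Floats Does a Tree Need? The Limits of Multi-Component Hyperbolic Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-component floating-point numbers (MCF) buy accuracy in hyperbolic space by spending more floats on each point. We ask how far any other representation could reduce this cost for embedding edge-weighted trees with $N$ nodes. Our floats have a fixed but arbitrary precision and an unbounded exponent. We allow every format in which the exponential of the distance is a semialgebraic function of the stored floats. Inside a single hyperbolic space, of any dimension, little can be gained: distortion $D$ requires $\log_3(N/D)-O(1)$ floats per point, and MCF needs only $\log_2(N/D)+O(1)$. A product of hyperbolic planes with the maximum metric does much better. With one factor stored in MCF, it embeds every tree with distortion $3+\varepsilon$ using $O(\sqrt{\log N})$ floats per point. We prove that this order is optimal among all such formats, whatever their geometry. With $k$ hyperbolic factors, the optimal cost at any fixed distortion above $3$ is $\Theta(\log N/k+\sqrt{\log N})$.

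## 1 Introduction

Hierarchies are a principal reason for using hyperbolic space in machine learning. Every weighted tree embeds in the hyperbolic plane with distortion arbitrarily close to one [16]. The embedded points lie far apart, however, and ordinary floating-point coordinates cannot locate them [15, 19].

Yu and De Sa [20] address this by storing each horizontal coordinate of the upper half-space as an unevaluated sum of $m$ floats. They prove that the accurately represented ball then has radius proportional to $m$. Van Spengler and Mettes [18] use such expansions to build tree embeddings, and their guaranteed radius is also linear in the number of terms. For a deep tree, these guarantees call for a number of components proportional to its depth.

How much of this cost is necessary? An embedding occupies only a sparse subset of a ball, and a sum such as $2^{-10}+2^{-1000}$ is cheap however far apart its terms are. One could also change the model, combine the floats by products or roots, or change the geometry. Volume counting cannot rule out these options, because a single float with an unbounded exponent already takes infinitely many values.

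In this paper, we determine **the order of the number of floats per point that weighted trees require, over all semialgebraic formats**. Exponents are unbounded throughout, and the formats are defined in Section 3. Our contributions are as follows:

- In Section 4 we embed every $N$-node tree with distortion $3+\varepsilon$ in a maximum-metric product of half-planes, using at most $\sqrt{8\log_2(N+1)}+3$ floats per point.
- In Section 5 we show that no format for a single hyperbolic space comes close. With $W$ floats, its worst-case distortion is at least $\lfloor N/(10\cdot3^W)\rfloor$. Up to an additive constant, no such format saves more than a factor $\log_2 3<1.59$ over MCF.
- Also in Section 5, we show that every format with $W$ floats has worst-case distortion $\Omega(N^{2/(W(W+1))})$. So $\Theta(\sqrt{\log N})$ is the exact order at any fixed distortion above $3$. We also find the exact order for every number of hyperbolic factors.

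The constants in the lower bounds are absolute. They do not depend on the precision, the dimension, or the complexity of the decoder, and the format may depend on $N$.

## 2 Related Work

Sala et al. [15] relate the precision of a tree embedding to its diameter. Mishne et al. [14] compare the usable radii of the ball and Lorentz models, and Yu and De Sa [19] avoid the problem with integer tilings. The closest works to ours are the expansion-based methods [18, 20]. They give guarantees for particular formats, and no lower bound over all floating-point formats. Products of constant-curvature spaces were proposed as embedding targets by Gu et al. [7], and Finsler metrics on symmetric spaces by López et al. [12].

Our constructions use several known tools. Heavy paths come from Sleator and Tarjan [17], and Eppstein and Goodrich [4] used them to obtain succinct greedy drawings in the hyperbolic plane. Linial, London and Rabinovich [11] showed that a tree with $L$ leaves embeds isometrically in $\ell_\infty^{O(\log L)}$. Explicit constants appear in [5] and, most recently, in [2]. Either tool alone spends order $\log N$ floats in the worst case. The saving in Section 4 comes from dividing the tree between the two.

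For the lower bounds, we borrow the description of asymptotic cones through real closed fields from Kramer and Tent [9]. Van den Dries [3] studied the powers of two inside the real field, and our Lemma 3 is a standard valuation argument of that kind. Subdivided ternary trees were used as metric obstructions by Lee and Sidiropoulos [10]. The main new step is Lemma 5, which recovers a normed space from the symmetries of the exponents.

Distance labeling [6] measures labels in bits and allows arbitrary integer decoding. Our question concerns floats used as numbers, and Section 5 shows that the distinction matters.

## 3 The Float Budget Problem

**Trees and distortion.** All trees are finite and have positive edge weights. A map $f$ from the nodes of $T$ has *distortion at most $D$* if, for some $\lambda>0$ and all nodes $u,v$,
$$\lambda\, d_T(u,v)\le d(f(u),f(v))\le D\lambda\, d_T(u,v).$$

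**Formats.** The floats of precision $p$ are
$$\mathbb F_p=\{a2^e: a,e\in\mathbb Z,\ |a|<2^p\}.$$
A set is *semialgebraic* if it is a finite Boolean combination of real polynomial inequalities. A function is semialgebraic if its graph is. Arithmetic, roots, comparisons and finite lookup tables all give semialgebraic functions.

A **format with $W\ge1$ floats** consists of a precision $p$, a semialgebraic set $X\subseteq\mathbb R^W$, and a pseudometric $d$ on $X$ such that $2^{d}$ is semialgebraic. An embedding into the format is a map into $X\cap\mathbb F_p^W$.

A pseudometric is *hyperbolic* if, for some constant $c$ and all $u,v,w,z$,
$$d(u,v)+d(w,z)\le\max\{d(u,w)+d(v,z),\ d(u,z)+d(v,w)\}+c. \tag{1}$$
A format is **hyperbolic** if $d$ is. It has **$k$ hyperbolic factors** if $d$ is within a constant factor of $\max(d_1,\dots,d_k)$ for hyperbolic pseudometrics $d_1,\dots,d_k$ on $X$.

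**Examples.** We divide hyperbolic distances by $\ln 2$, which does not affect distortion. In the half-plane this gives
$$d\big((x,y),(x',y')\big)=\frac1{\ln2}\operatorname{arcosh}\frac{(x-x')^2+y^2+y'^2}{2yy'}. \tag{2}$$
Every semialgebraic map from $X$ to a hyperbolic space defines a hyperbolic format. This covers the half-space, ball, Klein and Lorentz models, with or without MCF, as well as fixed-length products of floating-point isometry matrices. The $m$-**xMC-Halfspace** model of [20] has $W=m(n-1)+1$ in dimension $n$. We do not impose its non-overlapping condition in the lower bounds, which only strengthens them.

A product of $k$ hyperbolic formats, with the maximum or the sum of the distances, has $k$ hyperbolic factors. The Riemannian product metric is within a factor $1+\varepsilon$ of such a format: replace the Euclidean norm of $(d_1,\dots,d_k)$ by a maximum of finitely many nonnegative rational linear forms. Likewise, the affine-invariant metric on positive definite matrices is within $1+\varepsilon$ of a format, since every symmetric gauge of the log-eigenvalues defines a metric [1]. Our lower bounds therefore apply to these geometries too, with a loss of $1+\varepsilon$ in distortion.

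## 4 Embedding with MCF

In the $m$-**xMC** half-plane, $x$ is a sum of $m$ floats and $y$ is one float. Moving straight down changes only the exponent of $y$. A new component is needed only when a path turns onto another vertical line.

**Theorem 1.** *Every $N$-node tree embeds in the $m$-xMC half-plane with distortion $O(1+N/2^m)$. If $2^m\ge N$, the distortion can be made at most $1+\varepsilon$ for any $\varepsilon>0$.*

This is our benchmark for a single hyperbolic space. To improve on it, we add $s$ further half-planes and use only the vertical line $x=0$ in each. With the maximum metric, these lines form a copy of $\ell_\infty^s$ whose coordinates are exponents. We call the result the **$(m,s)$-product model**. It stores $m+1+s$ floats and has $s+1$ hyperbolic factors.

**Theorem 2.** *Let $b\ge1$ and $m\ge0$ be integers, and let $0<\varepsilon\le1$. Every tree with $N<2^{b(m+1)}$ nodes embeds in the $(m,2b)$-product model with distortion at most $3+\varepsilon$. In particular, $\sqrt{8\log_2(N+1)}+3$ floats per point suffice.*

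*The expansions are non-overlapping, and every stored float is zero or a power of two. Exponents have $O(\log(N\Phi/\varepsilon))$ bits, where $\Phi$ is the ratio of the largest edge weight to the smallest.*

Algorithm 1 gives the construction. It cuts the tree into blocks with few leaves. All blocks reuse the same $\ell_\infty$ coordinates, so the contributions of different blocks can cancel. Cancellation matters only when a substantial part of a path lies outside its top block, and the MCF factor detects exactly that part.

---

**Algorithm 1: Product-Embed**

**Input:** a rooted tree with $N$ nodes and an integer $L\ge2$ (take $L=2^b$ for Theorem 2).

1. Scale and round the weights to large multiples of $N+2$. Let $a_v$ be the weighted depth of $v$.
2. Give $v$ the level $\lfloor\log_L \operatorname{size}(v)\rfloor$, where $\operatorname{size}(v)$ counts the nodes of its subtree. Let the blocks be the maximal connected sets of equal level.
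3. Number the blocks. For each non-root block $P$, let $e_P$ be its number plus the depth of the parent of its top node.
4. Set $y_v=2^{-a_v}$ and $x_v=\sum_P2^{-e_P}$, summing over the non-root blocks on the path from the root to $v$.
5. Embed each block, with its parent edge, in $\ell_\infty^s$. Glue these embeddings by translations into one map $F$.

**Return:** $\big((x_v,y_v),\ 2^{\lfloor F_1(v)\rfloor},\dots,2^{\lfloor F_s(v)\rfloor}\big)$ for each node $v$.

---

Under the Riemannian product metric, the same points have distortion at most $(3+\varepsilon)\sqrt{2b+1}$. At the optimal choice of $b$, this is $O((\log N)^{1/4})$.

## 5 Limits of Floating-Point Formats

We first show that Theorem 1 cannot be improved much inside one hyperbolic space.

**Theorem 3.** *For every hyperbolic format with $W$ floats and every integer $D\ge1$, some tree with at most $10\cdot3^W D$ nodes has no embedding of distortion at most $D$.*

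For a fixed number of floats, the worst-case distortion is thus linear in $N$, as it is for the real line. Longer significands, higher dimension and a more elaborate decoder do not change this. The next theorem drops the assumption on the geometry.

**Theorem 4.** *For every format with $W$ floats and every $D\ge1$, some tree with at most $8(2D+2)^{\Sigma}$ nodes has no embedding of distortion at most $D$, where*
$$\Sigma=\frac{W(W+1)}2.$$
*If the format has $k$ hyperbolic factors, one may instead take $\Sigma=\sum_{j=1}^W\min(j,k)\le kW$.*

Both proofs use trees whose levels have very different scales. The exponents of a stored point span a rational vector space of dimension at most $W$. At each scale, either a point devotes one of these dimensions to that scale or it does not. Nearby points that do not are confined to a single normed space, whose dimension is at most the number of dimensions still unused. A tree that branches too much for this normed space therefore consumes one dimension per level.

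In a hyperbolic format the normed space is at most a line, so three branches per level suffice. In general its dimension is bounded by $W,W-1,\dots,1$ at successive levels, which produces the quadratic exponent.

**Corollary 5.**

*(a) Fix $D>3$. The least number of floats with which a format with $k$ hyperbolic factors embeds all trees with at most $N$ nodes with distortion at most $D$ is*
$$\Theta\!\left(\frac{\log N}{k}+\sqrt{\log N}\right),$$
*with constants depending only on $D$. Over all formats it is $\Theta(\sqrt{\log N})$.*

*(b) Fix $W\ge3$. The best worst-case distortion of a format with $W$ floats lies between $\Omega(N^{2/(W(W+1))})$ and $N^{1/\lfloor (W-1)^2/4\rfloor+o(1)}$.*

Table 1: Floats per point for weighted trees with at most $N$ nodes, at a fixed distortion above $3$.

| Formats | Necessary | Sufficient |
|---|---|---|
| Hyperbolic | $\log_3N-O(1)$ | $\log_2N+O(1)$ |
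| $k$ hyperbolic factors | $\Omega(\log N/k+\sqrt{\log N})$ | $O(\log N/k+\sqrt{\log N})$ |
| All | $\Omega(\sqrt{\log N})$ | $O(\sqrt{\log N})$ |

**The assumption on the decoder.** Some restriction is necessary. If logarithms are allowed, the map $(u,y)\mapsto(y\log_2u,\,y)$ turns two floats into every point $(i2^e,2^e)$ with $i,e\in\mathbb Z$. These points form a net of the half-plane, so they contain every tree with distortion $1+\varepsilon$. Such a decoder uses an exponent as an arbitrarily long integer. Our theorems do not cover decoders that use unrestricted logarithms or exponentials.

**The hard trees.** Their edge weights depend on the format, and we give no bound on them. Dependence on the format is unavoidable, because a lookup table indexed by one float can contain any finite list of trees. The weights are integers, so subdividing edges shows that no format embeds all unweighted trees with bounded distortion. The node counts in Theorems 3 and 4 are claimed only for weighted trees.

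**Exponent range.** Bounding the exponent only removes points, so the lower bounds also hold for hardware floats. The constructions can exceed the range of an IEEE double. They call for short significands and long exponents, and they concern representation rather than training.

## 6 Conclusion

For weighted trees and semialgebraic formats with unbounded exponents, MCF is within a factor $\log_23$ of the best possible float count in a single hyperbolic space. Adding factors under the maximum metric lowers the cost at constant distortion from order $\log N$ to order $\sqrt{\log N}$, and no format lowers it further. We leave open the constant in the hyperbolic case, and whether $O(\sqrt{\log N})$ floats can achieve distortion $1+\varepsilon$, or constant distortion in a Riemannian product.

---

# Appendix

## A Proofs of the Upper Bounds

We use three published results.

- Every $K$-point metric embeds in the line with distortion $O(K)$ [13].
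- Every unweighted tree with at most $L$ leaves embeds isometrically in $\ell_\infty^{2\lceil\log_2L\rceil}$ [5]. Subdivision extends this to integer weights, which is all we need.
- For fixed $s\ge2$, every weighted tree with at most $L$ leaves embeds in Euclidean $\mathbb R^s$ with distortion $L^{1/(s-1)+o(1)}$ [8].

**Rounding the weights.** Root the tree and scale its smallest weight to $1$. For a large integer $q$, replace each weight $w$ by $(N+2)\lceil qw\rceil$. Apart from a common scale, this changes distances by a factor of at most $1+1/q$. Distinct nodes are now at distance at least $(N+2)q$, so an additive error of $2N+6$ is a relative error of at most $3/q$. Below, $d_T$ and the depths $a_v$ refer to the new weights.

**Blocks.** Consider any partition of the nodes into connected blocks such that each path from the root meets at most $m$ non-root blocks. Given $u,v$, let $P_0$ be the block containing their lowest common ancestor. Let $u'$ and $v'$ be the last nodes of $P_0$ on the paths from the root to $u$ and to $v$. Put
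$$\ell=d_T(u,u')+d_T(v,v'),\qquad t=d_T(u',v'),$$
so that $d_T(u,v)=\ell+t$.

**Lemma 1.** *For such a partition, with its blocks numbered from $\{1,\dots,N\}$, define $(x_v,y_v)$ as in steps 3 and 4 of Algorithm 1. Then $x_v$ is a sum of at most $m$ distinct powers of two. The distance between the images of $u$ and $v$ is within $2N+6$ of $\ell+|a_{u'}-a_{v'}|$.*

*Proof.* Depths are multiples of $N+2$, so different blocks have different exponents $e_P$. Along a path from the root, successive exponents increase by at least $2$. Hence a part of the sum $x_v$ whose exponents are all at least $e$ is at most $\frac43 2^{-e}$.

Let $a=\min(a_{u'},a_{v'})$ and $\mu=\max(|x_u-x_v|,y_u,y_v)$. We claim that
$$2^{-a-N-2}\le\mu\le2^{-a}.$$
The terms for blocks up to and including $P_0$ cancel in $x_u-x_v$. Two tails remain. They have no exponent in common, and all their exponents exceed $a$. Since also $y_u,y_v\le2^{-a}$, the upper bound follows.

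For the lower bound, assume $a=a_{u'}$. If $u=u'$, then $y_u=2^{-a}$. Otherwise the smallest exponent $e$ in the two tails is at most $a+N$. The tail containing it is at least $2^{-e}$, and the other is at most $\frac23 2^{-e}$. So $|x_u-x_v|\ge2^{-e}/3$, which proves the claim.

For $z\ge1$ we have $z\le e^{\operatorname{arcosh}z}\le2z$. By (2), the distance is therefore within $2$ of $\log_2(\mu^2/(y_uy_v))$. By the claim, it is within $2N+6$ of
$$a_u+a_v-2a=\ell+|a_{u'}-a_{v'}|.\qquad\square$$

***Proof of Theorem 1.*** If every block is a downward path, then $t=|a_{u'}-a_{v'}|$. Lemma 1 then gives distortion tending to $1$ as $q\to\infty$. It remains to choose the paths.

Continue each path into a child with the largest subtree. Leaving a path at least halves the subtree size, so a path from the root meets at most $\log_2N$ non-root blocks. This settles the case $2^m\ge N$.

Now suppose $2^m<N$. For $m\le2$, embed the tree in a line by [13] and regard the result as one downward path. For $m\ge3$, put $K=N/2^{m-2}$. By [13], replace each maximal rooted subtree with at most $K$ nodes by a weighted path on the same nodes, with no distance decreasing and each increasing by a factor $O(K)$. Keep the edge from the subtree's root to its parent. Every distance in the whole tree then changes by a factor between $1$ and $O(K)$.

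Partition the untouched nodes into paths as above, using the original subtree sizes. These sizes exceed $K$, so a path from the root meets at most $\log_2(N/K)=m-2$ of the resulting non-root blocks. Each replaced subtree splits into at most two downward paths. Lemma 1 applied to the new tree completes the proof. $\square$

**Lemma 2.** *Suppose that every integer-weighted tree with at most $L$ leaves embeds in $\ell_\infty^s$ with distortion at most $A$. Then every tree with $N<L^{m+1}$ nodes embeds in the $(m,s)$-product model with distortion at most $2A+1+\varepsilon$, for every $\varepsilon>0$.*

*Proof.* Use the blocks of Algorithm 1. Levels lie in $\{0,\dots,m\}$ and never increase downward, so a path from the root meets at most $m$ non-root blocks.

Consider a block of level $j$. Its nodes with no child in the block have disjoint subtrees of size at least $L^j$. These lie inside a subtree of size less than $L^{j+1}$, so there are fewer than $L$ such nodes. The block together with its parent edge, if any, thus has at most $L$ leaves. Choose an embedding $f_P$ of this piece that is $1$-Lipschitz and contracts by a factor of at most $A$.

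Set $F(\mathrm{root})=0$. For any other node $v$, lying in block $P$, set
$$F(v)=F(\operatorname{parent}v)+f_P(v)-f_P(\operatorname{parent}v).$$
Then $F$ is $1$-Lipschitz and agrees on each block with a translate of $f_P$. Therefore
$$\|F(u)-F(v)\|_\infty\ge\|F(u')-F(v')\|_\infty-\ell\ge t/A-\ell.$$
If $\ell<(\ell+t)/(2A+1)$, the right side exceeds $(\ell+t)/(2A+1)$. In all cases, then,
$$\frac{d_T(u,v)}{2A+1}\le\max\big\{\ell+|a_{u'}-a_{v'}|,\ \|F(u)-F(v)\|_\infty\big\}\le d_T(u,v).$$
Rounding the coordinates of $F$ down changes their differences by at most $1$. By Lemma 1, the distance in the product model is thus within $2N+6$ of the middle expression. Taking $q$ large finishes the proof. $\square$

***Proof of Theorem 2.*** Apply Lemma 2 with $L=2^b$, $s=2b$ and $A=1$, using [5]. One can take $q=O(1/\varepsilon)$, so every exponent has magnitude $O(N^2\Phi/\varepsilon)$.

For the float count, let $h=\log_2(N+1)$ and choose $b=\lceil\sqrt{h/2}\rceil$ and $m+1=\lceil\sqrt{2h}\rceil$. Then $b(m+1)\ge h$ and $m+1+2b\le\sqrt{8h}+3$. $\square$

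## B The Exponents of a Stored Point

Fix a format $(p,X,d)$ with $W$ floats. Let $\mathbb R^*$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. Sets and functions extend to the ultrapower and keep their first-order properties.

A hyperreal is *finite* if its absolute value is bounded by a real number. It then has a standard part, written $\operatorname{st}$. We write $a\ll b$ if $a/b$ is infinitesimal, and $a\asymp b$ if $a/b$ and $b/a$ are both finite. Nonzero hyperreals of pairwise different orders of magnitude are linearly independent over $\mathbb Q$.

**Degrees.** The finite elements of the $\mathbb Q$-span of $\mathbb Z^*$ are exactly the ordinary rationals. Choose a $\mathbb Q$-linear complement $\Gamma$ of $\mathbb Q$ in this span. Every nonzero element of $\Gamma$ is infinite, and every hyperreal is at finite distance from exactly one element of $\Gamma$.

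For $z\ne0$, let $\deg z$ be the element of $\Gamma$ at finite distance from $\log_2|z|$. Then $z\asymp2^{\deg z}$ and $\deg(zz')=\deg z+\deg z'$.

**Monomial points.** Call $u\in X^*$ *monomial* if $u_i=c_i2^{\gamma_i}$ for all $i$, with $c_i\in\mathbb R$ and $\gamma_i\in\Gamma$. We take $\gamma_i=0$ when $c_i=0$. Define
$$\Delta_u=\operatorname{span}_{\mathbb Q}(\gamma_1,\dots,\gamma_W),\qquad\text{so that}\quad\dim\Delta_u\le W. \tag{3}$$
Every sequence in $X\cap\mathbb F_p^W$ defines a monomial point. Indeed, each significand takes finitely many values and so is constant along the ultrafilter, while each exponent lies in $\mathbb Q\oplus\Gamma$. This is the only place where the precision enters.

For a linear map $\sigma$ defined on $\Delta_u$, write $\sigma u=(c_i2^{\sigma\gamma_i})_i$.

**Lemma 3.** *Let $u,v$ be monomial points, let $\Delta=\Delta_u+\Delta_v$, and let $f:X\times X\to\mathbb R$ be semialgebraic with $f(u,v)\ne0$. Then $\deg f(u,v)\in\Delta$. If $\sigma:\Delta\to\Gamma$ is $\mathbb Q$-linear and strictly increasing, then $\sigma u,\sigma v\in X^*$ and*
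$$\deg f(\sigma u,\sigma v)=\sigma\deg f(u,v).$$

*Proof.* In a finite sum $\sum_j c_j2^{\gamma_j}$ with nonzero real coefficients and distinct $\gamma_j\in\Delta$, the term with the largest exponent determines both the sign and the degree.

Substitute $(u,v)$ into the polynomials that describe the graph of $f$. One of the resulting polynomials in one variable must be nonzero and vanish at $z=f(u,v)$. Otherwise all their signs would be constant near $z$, and $f$ would not be single-valued. So $\sum_ja_jz^j=0$, where the $a_j$ are sums of the form above and are not all zero. Two nonzero terms of this equation must have equal degree, say those with indices $j\ne l$. Hence
$$\deg z=\frac{\deg a_j-\deg a_l}{l-j}\in\Delta.$$

Applying $\sigma$ to the exponents preserves the sign of every sum of the form above. It therefore preserves every semialgebraic condition on monomials with exponents in $\Delta$. Membership in $X$ is one such condition. With $g=\deg f(u,v)$, another is
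$$C^{-1}2^g\le|f(u,v)|\le C2^g,$$
which holds for some real $C>0$ and is semialgebraic in $(u,v,2^g)$ by the Tarski–Seidenberg theorem. $\square$

The next lemma will stop an embedding from escaping our argument by shrinking the tree.

**Lemma 4.** *If $u,v$ are monomial and $d(u,v)$ is finite and nonzero, then $\deg d(u,v)\in\Delta_u\cup\Delta_v$.*

*Proof.* Let $g=\deg d(u,v)$. If $d(u,v)$ is not infinitesimal, then $g=0$ and we are done. Otherwise put $f=2^d-1$. This function is semialgebraic, and $f\asymp d$ whenever either is a nonzero infinitesimal. By Lemma 3, $g\in\Delta:=\Delta_u+\Delta_v$.

Suppose $g\notin\Delta_u$. Choose a linear map $\psi:\Delta\to\mathbb Q$ that vanishes on $\Delta_u$ and has $\psi(g)=1$. The nonzero elements of $\Delta$ have finitely many orders of magnitude, all infinite. Let $\gamma_0$ have the least order, and let $\eta\in\Gamma$ be at finite distance from $\sqrt{|\gamma_0|}$. Then $\eta$ is positive and infinite, and $\eta\ll\gamma$ for every nonzero $\gamma\in\Delta$.

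The map $\sigma\gamma=\gamma-\psi(\gamma)\eta$ is therefore strictly increasing on $\Delta$, and it fixes $u$. Put $v'=\sigma v$. Lemma 3 gives $\deg f(u,v')=g-\eta$, so $d(u,v')\ll d(u,v)$. By the triangle inequality, $d(v,v')\asymp d(u,v)$. Applying Lemma 3 to the pair $v,v'$ gives
$$g\in\Delta_v+\Delta_{v'}\subseteq\Delta_v+\mathbb Q\eta.$$
Since $g\in\Delta$ and $\eta\notin\Delta$, it follows that $g\in\Delta_v$. $\square$

Now fix a positive infinite $r$. Define an extended pseudometric on monomial points by
$$\bar d(u,v)=\operatorname{st}\big(d(u,v)/r\big)\in[0,\infty],$$
with value $\infty$ when the ratio is infinite. Call $u$ **marked at scale $r$** if $\Delta_u$ contains some $\gamma\asymp r$. Let $j(u)$ be the dimension of $\Delta_u$ modulo its subspace of elements $\gamma\ll r$.

**Lemma 5.** *Let $u$ be unmarked at scale $r$. The unmarked monomial points at finite $\bar d$-distance from $u$ admit a distance-preserving map into a real normed space $E$ with $\dim E\le j(u)$. If the format has $k$ hyperbolic factors, then also $\dim E\le k$.*

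*Proof.* **Coordinates on $\Gamma$.** Let
$$O=\{\gamma\in\Gamma:\gamma/r\text{ is finite}\},\qquad I=\{\gamma\in\Gamma:\gamma\ll r\}.$$
The map $\gamma\mapsto\operatorname{st}(\gamma/r)$ sends $O$ onto $\mathbb R$ with kernel $I$. Choose a $\mathbb Q$-linear section, so that $O=\mathbb R\oplus I$.

Write $\Delta_u=B_u\oplus(\Delta_u\cap I)$, where $\dim B_u=j(u)$. Since $u$ is unmarked, $B_u\cap O=0$. Extend $B_u$ to a complement $B$ of $O$ in $\Gamma$. Then
$$\Gamma=B\oplus\mathbb R\oplus I,$$
and the order on $\Gamma$ is lexicographic in these coordinates.

**Symmetries.** For a $\mathbb Q$-linear map $\psi:B\to\mathbb R$ and a real $t>0$, define
$$\sigma_\psi(b,x,i)=(b,x+\psi(b),i),\qquad \tau_t(b,x,i)=(b,tx,i).$$
These are strictly increasing linear automorphisms of $\Gamma$, so by Lemma 3 they act on monomial points. They satisfy $\sigma_\psi\sigma_\chi=\sigma_{\psi+\chi}$ and $\tau_t\sigma_\psi=\sigma_{t\psi}\tau_t$.

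If $\deg2^{d(v,w)}=(b,x,i)$, then $\bar d(v,w)$ equals $x$ when $b=0$ and equals $\infty$ otherwise. Lemma 3 with $f=2^d$ now shows that each $\sigma_\psi$ preserves $\bar d$ and each $\tau_t$ multiplies it by $t$. Also $\tau_tu=u$, because $\Delta_u\subseteq B\oplus I$.

**The normed space.** The point $\sigma_\psi u$ depends only on the restriction of $\psi$ to $B_u$. These restrictions form a real vector space of dimension $j(u)$. On it, define
$$\|\psi\|=\bar d(u,\sigma_\psi u).$$
Since the maps $\sigma_\psi$ are isometries, $\bar d(\sigma_\psi u,\sigma_\chi u)=\|\psi-\chi\|$. So $\|\cdot\|$ is symmetric and subadditive. Applying $\tau_t$ gives $\|t\psi\|=t\|\psi\|$ for every real $t>0$. Let $E$ be the subspace on which $\|\cdot\|$ is finite, modulo the subspace on which it vanishes. This is a normed space of dimension at most $j(u)$.

**Locating the unmarked points.** Let $v$ be unmarked, with $a=\bar d(u,v)<\infty$. An element $(b,x,i)\in\Delta_v$ with $b=0$ has $x=0$. Hence, on $\Delta_v$, the coordinate $x$ is a linear function of $b$. Extend this function to $\psi:B\to\mathbb R$ and put $w=\sigma_{-\psi}v$. Then $\Delta_w\subseteq B\oplus I$, so $\tau_2w=w$.

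Applying $\tau_2$ to $\bar d(u,\sigma_\psi w)=a$ gives $\bar d(u,\sigma_{2\psi}w)=2a$. Consequently
$$\bar d(w,\sigma_\psi w)=\bar d(\sigma_\psi w,\sigma_{2\psi}w)\le3a,\qquad\text{and so}\qquad \bar d(u,w)\le4a<\infty.$$
But $\tau_2$ fixes both $u$ and $w$ and doubles their distance. So $\bar d(u,w)=0$, and hence $\bar d(\sigma_\psi u,v)=0$. In particular $\|\psi\|=a$ is finite. Sending $v$ to the class of $\psi$ in $E$ preserves distances.

**Hyperbolic factors.** Represent each point of $E$ by a monomial point $\sigma_\psi u$. On these representatives, each $\operatorname{st}(d_l/r)$ is a finite pseudometric satisfying (1) with $c=0$. It therefore has a distance-preserving map into a real tree. Together, these maps embed $E$ bi-Lipschitzly in a product of $k$ real trees.

The closed unit ball of $E$ is thus homeomorphic to a subset of a product of $k$ compact subsets of real trees. Each of these has covering dimension at most $1$, so their product has dimension at most $k$. Hence $\dim E\le k$. $\square$

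## C Proofs of the Lower Bounds

**The common setup.** For an integer $M\ge2$, let $w_i=2^{M^i}$ and $h=W+2$. Let $G$ be the complete binary tree of height $h$ in which the edges from a node of height $i$ to its children have weight $w_i$. It has fewer than $2^{W+3}$ nodes.

Each proof below defines rooted trees $T_0,\dots,T_{W+1}$. Here $T_0$ is a single node, and $T_i$ is built from copies of $T_{i-1}$ and new edges of weight $r_i=w_{h+i}$. The hard tree is $T_{W+1}$ with its root identified with the root of $G$. Its shape does not depend on $M$.

Suppose this tree embeds with distortion at most $D$ for every $M$. Pass to the ultrapower along $M$. Now $M$ is infinite, $w_1\ll w_2\ll\cdots$, and each node is a monomial point. For some positive hyperreal $\lambda$,
$$\lambda d_T(u,v)\le d(u,v)\le D\lambda d_T(u,v). \tag{4}$$

**Lemma 6.** *The number $\lambda w_h$ is infinite. Hence so is every $\lambda r_i$.*

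*Proof.* Suppose $\lambda w_h$ is finite, and put $g_i=\deg(\lambda w_i)$. We show by induction that below each node of height $i$ in $G$ there is a leaf $v$ with $g_1,\dots,g_i\in\Delta_v$. Height $0$ is trivial.

Take leaves $u,v$ given by induction below the two children. By (4), $d(u,v)\asymp\lambda w_i$, which is finite and nonzero. Lemma 4 puts $g_i$ in $\Delta_u$ or in $\Delta_v$, completing the step.

At the root, we obtain a leaf whose space contains the elements
$$g_{i+1}-g_i\asymp M^{i+1},\qquad i=1,\dots,W+1.$$
These $W+1$ elements have different orders of magnitude, contradicting (3). $\square$

Call a node **$i$-good** if it is marked at each of the scales $\lambda r_1,\dots,\lambda r_i$. Its space then contains $i$ independent elements, so by (3) no node is $(W+1)$-good. In both proofs, we reach a contradiction by showing that every copy of $T_i$ contains an $i$-good node. This is trivial for $i=0$.

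In the induction step, $\bar d$ is taken at scale $r=\lambda r_i$. Each copy of $T_{i-1}$ has $\bar d$-diameter zero. We pick an $(i-1)$-good node from each copy, and it suffices to show that one of the chosen nodes is marked at scale $r$.

***Proof of Theorem 3.*** Form $T_i$ from a root and three paths leaving it, each with $D$ edges of weight $r_i$. Identify the end of each path with the root of a copy of $T_{i-1}$.

The sizes satisfy $n_0=1$ and $n_i=3n_{i-1}+3D-2$, so $n_i\le\frac32D\,3^i$. The hard tree therefore has at most
$$\tfrac92D\,3^W+2^{W+3}\le10\cdot3^WD$$
nodes.

Suppose none of the three chosen nodes is marked. By Lemma 5 with $k=1$, they lie isometrically on a line. So do the three path ends, which are at $\bar d$-distance zero from them. Label the ends $z_1,z_2,z_3$ so that
$$\bar d(z_1,z_3)=\bar d(z_1,z_2)+\bar d(z_2,z_3).$$

On $T_i$, the pseudometric $\bar d$ satisfies (1) with $c=0$, so we may place the nodes in a real tree. There $z_2$ lies on the segment from $z_1$ to $z_3$. Consider the path of $T_i$ from $z_1$ to $z_3$. The segments joining its consecutive nodes cover the segment from $z_1$ to $z_3$, and by (4) each has length at most $D$. So some node of this path is within $D/2$ of $z_2$.

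However, every node of this path is at tree distance at least $Dr_i$ from $z_2$. By (4), its $\bar d$-distance from $z_2$ is at least $D$. This contradiction completes the induction. $\square$

***Proof of Theorem 4.*** Put $\kappa_i=\min(W+1-i,\,k)$, taking $k=W$ if no hyperbolic factors are assumed. Let
$$K_i=\lfloor(2D+1)^{\kappa_i}\rfloor+1.$$
Form $T_i$ by joining a new root to the roots of $K_i$ copies of $T_{i-1}$, with edges of weight $r_i$.

We have $2\le K_i\le(2D+2)^{\kappa_i}$ for $i\le W$, and $K_{W+1}=2$. Also $\sum_i\kappa_i=\Sigma\ge W$. So $T_{W+1}$ has at most $2(2D+2)^\Sigma$ leaves and at most twice as many nodes. Since $2^{W+3}\le4\cdot4^W\le4(2D+2)^\Sigma$, the hard tree has at most $8(2D+2)^\Sigma$ nodes.

Suppose none of the $K_i$ chosen nodes is marked, and let $u$ be one of them. By (4), their pairwise $\bar d$-distances lie in $[2,2D]$. Since $u$ is $(i-1)$-good, $\Delta_u$ contains $i-1$ independent elements $\gamma\ll r$. Thus $j(u)\le W+1-i$.

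Lemma 5 places all the chosen nodes in a normed space of dimension at most $\kappa_i$. The open unit balls around them are disjoint and lie in the ball of radius $2D+1$ around $u$. Comparing volumes gives $K_i\le(2D+1)^{\kappa_i}$. This also holds in dimension zero, where there is only one point. It contradicts the choice of $K_i$ and completes the induction. $\square$

***Proof of Corollary 5.*** (a) If a format embeds all trees with at most $N$ nodes, Theorem 4 gives $N<8(2D+2)^\Sigma$. Since $\Sigma\le W(W+1)/2$, we get $W=\Omega(\sqrt{\log N})$. With $k$ hyperbolic factors, $\Sigma\le kW$ also gives $W=\Omega(\log N/k)$.

For the upper bound with $k\le2$, use Theorem 1 with $m=\lceil\log_2N\rceil$. For $k\ge3$, use Theorem 2 with
$$b=\min\Big\{\Big\lfloor\frac{k-1}2\Big\rfloor,\ \Big\lceil\sqrt{\log_2N}\,\Big\rceil\Big\},\qquad m=\Big\lfloor\frac{\log_2N}{b}\Big\rfloor.$$
The model has $2b+1\le k$ factors, and any remaining factors may be taken trivial.

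(b) The lower bound is Theorem 4. For the upper bound, choose
$$s-1=\Big\lfloor\frac{W-1}2\Big\rfloor,\qquad m+1=\Big\lceil\frac{W-1}2\Big\rceil,\qquad L=\lfloor N^{1/(m+1)}\rfloor+1.$$
The $(m,s)$-product model then has $W$ floats. By [8] and the equivalence of norms in fixed dimension, Lemma 2 applies with $A=L^{1/(s-1)+o(1)}$. The bound follows because $(s-1)(m+1)=\lfloor(W-1)^2/4\rfloor$. $\square$
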